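\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Value of Silence in Remote Estimation of Markov Sources: A Breakdown-Point Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A remote estimator can learn about a Markov source both from the packets it receives and from the sensor's decision to send none. The Pareto front of Luo, Li, and Pappas is computed for a maximum a posteriori receiver that uses only the last packet and its age. We ask how far the front of such a silence-blind receiver can lie from that of the best joint design of sensor and receiver. We consider finite irreducible sources, independent packet drops with feedback, and per-slot distortions that vanish exactly on correct estimates. Under Hamming distortion, the blind receiver with $\alpha$ times the budget comes within a source-independent factor of the optimal distortion if and only if $\alpha>2$. The best factor lies between $1+\frac{1}{14(\alpha-2)}$ and $1+\frac{2}{\alpha-2}$ at every drop probability below one. For a general distortion on labels of the states, the threshold for the blind Bayes receiver is exactly the reciprocal of its breakdown point. The same mechanism limits diminishing returns. Over a lossless channel with Hamming distortion, the marginal value of communication is at least half an error per packet until the distortion vanishes, and one half is sharp. All sharpness results use periodic sources.
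\end{abstract}

\section{Introduction}
A sensor on a tight budget stays silent most of the time. When its decisions depend on the source, this silence carries information. Using that information couples the design of the sensor to the design of the receiver, and the resulting problem is difficult outside symmetric models. It is therefore common to fix a receiver that propagates the last delivered state through the source dynamics. The sensor then faces an ordinary Markov decision process (MDP).

Luo, Li, and Pappas~\cite{llp} take this route to measure the \emph{value of communication}. They study the Pareto front between transmission frequency and estimation cost, its absolute slope, and the least budget at which the cost stops improving. Their maximum a posteriori (MAP) receiver evaluates its belief as a row of a power of the transition matrix. This is the posterior when the sampling times are independent of the source. Under a state-dependent policy, it omits the evidence that no packet has arrived. We call such a receiver \emph{silence-blind}.

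The omission has a cost. Consider a machine that works for a geometric time and then remains faulty for much longer, and a sensor that reports every change. After the median lifetime, the blind receiver declares a fault, although no fault has been reported. The sensor must now spend a packet to say that nothing has happened. Thus part of the measured value of communication is due to the receiver. This raises a question: \emph{How far can the Pareto front of the blind receiver lie from the best front that any sensor and receiver can achieve?}

We answer this question for finite irreducible Markov sources, independent packet drops with feedback, and per-slot distortions that vanish exactly on correct estimates. The blind belief is a contaminated version of the true posterior, and the contamination comes from the sample paths on which a packet would have arrived. The answer is governed by how much contamination the estimate tolerates, that is, by its breakdown point.

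\subsection{Main Contributions}
\subsubsection{A Guarantee for the Entire Front}
Let $b$ be the breakdown point of the Bayes estimate, and let $\alpha>1/b$. With $\alpha$ times the budget, the blind receiver matches every joint design up to an explicit factor in distortion. The factor does not depend on the source, the budget, or the drop probability. For a metric distortion it is $\alpha/(\alpha-2)$, and the optimal Lagrangian cost of the blind MDP is at most three times that of the joint design.

\subsubsection{The Exact Threshold}
For every distortion on a finite set of labels, no source-independent factor exists when $\alpha\le 1/b$. Above this threshold, the worst relative excess distortion has order exactly $1/(\alpha-1/b)$. This also holds, with threshold $2$, for the receiver of~\cite{llp} under Hamming distortion on the states themselves. The sources that prove these bounds are periodic.

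\subsubsection{A Floor on the Value of Communication}
Over a lossless channel with Hamming distortion, the absolute slope of the blind front is at least $1/2$ until the distortion reaches zero. Periodic sources show that the constant is sharp. The slope of the jointly optimal front is at least $1$ in the corresponding range, so values in $[1/2,1)$ can only be caused by the receiver.

\subsection{Organization of the Paper}
Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:form} give the model and the quantities to be compared. Section~\ref{sec:main} states the three theorems, discusses their implications, and proves them. Section~\ref{sec:end} concludes.

\section{Literature Overview}\label{sec:lit}
\subsection{Remote Estimation and Silence}
The age-based MAP receiver is used with state-dependent transmissions in~\cite{llp,lp}. It also appears in query-based systems~\cite{lua}. The geometry of the front is developed for finite multi-objective MDPs in~\cite{lp2}. The front in~\cite{llp} is that of one fixed receiver.

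Jointly optimal designs are known under symmetry and unimodality assumptions. Lipsa and Martins~\cite{lm}, Nayyar \emph{et al.}~\cite{nbtv}, and Chakravorty and Mahajan~\cite{cm,cm2} show that in such models an optimal estimator need not react to silence. Exact distortion--transmission curves are derived in~\cite{cm}.

The closest work for general Markov sources is that of Santi, Soleymani, and G\"und\"uz~\cite{ssg}, who design algorithms that retain the implicit information in silence. Silence is also exploited through learning in~\cite{amb} and for innovation-based sampling in~\cite{lep}. We know of no earlier bound on the loss from ignoring silence that holds for all finite Markov sources.

\subsection{Robust Estimation}
The breakdown point and its exact-fit version come from robust statistics~\cite{hampel,dh}. The breakdown point $1/2$ of medians in normed spaces is classical; see~\cite{lr,minsker}. For metrics, Lemma~\ref{lem:robust} below is a form of the standard argument behind that fact. Our contributions are the conversion of this static tolerance into a communication rate and the constructions showing that the rate is necessary.

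\section{Communication Model}\label{sec:model}
\subsection{System Model}
We use the source and channel of~\cite{llp}. The source $\{X_t\}_{t\ge0}$ is an irreducible Markov chain on a finite set $\mathcal X$, with transition matrix $\Gamma$. It may be periodic. The initial state is fixed and known, and time $0$ counts as a delivery.

In slot $t\ge1$, the sensor sees $X_t$ and chooses $U_t\in\{0,1\}$. A packet is \emph{delivered} if $U_tH_t=1$. The channel variables $H_t\in\{0,1\}$ are independent of each other and of the source, with $\Pr(H_t=0)=p_f<1$. The sensor learns the outcome of each attempt. The receiver cannot distinguish a dropped packet from silence.

The receiver estimates a label $A_t=\omega(X_t)$ in a finite set $\mathcal A$ with at least two elements. For example, the label may say whether the state is normal or an alarm. The estimate $\hat A_t$ costs $d(A_t,\hat A_t)\ge0$, where $d(x,a)=0$ if and only if $x=a$. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive values of $d$. We use two classes of sources.
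\begin{itemize}
\item In the \emph{labeled model}, $(\mathcal A,d)$ is fixed, while the chain and the map $\omega$ are arbitrary.
\item In the \emph{Hamming model}, the chain is arbitrary, $\mathcal A=\mathcal X$, $\omega$ is the identity, and $d(x,a)=\one\{x\ne a\}$.
\end{itemize}

\subsection{Decision Rules}
All randomization is drawn from a seed $\Xi$, independent of the source and the channel. A \emph{policy} $\pi$ chooses $U_t$ as a function of $\Xi$, $X_{0:t}$, and the outcomes of its earlier attempts. We write $\cF_t=\sigma(\Xi,X_{0:t},H_{1:t})$.

\begin{definition}
Suppose that each packet carries the current state. Let $Z_t$ be the last delivered state and $\Theta_t$ its age. The \emph{blind receiver} outputs $\hat A_t=g(Z_t,\Theta_t)$, where
\begin{equation}
g(z,\theta)=\arg\min_{a\in\mathcal A}\sum_{x}\Gamma^\theta_{z,x}\,d(\omega(x),a).
\end{equation}
Ties are broken by a fixed order on $\mathcal A$. We call the row $\Gamma^\theta_{z,\cdot}$ the receiver's \emph{belief}.
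\end{definition}

In the Hamming model, this is the receiver of~\cite{llp}.

\begin{definition}
A \emph{joint design} consists of a policy, a rule that places any function of the sensor's information in each packet, and a receiver whose estimate is any causal function of $\Xi$ and the channel outputs.
\end{definition}

The two objectives of a policy or joint design are
\begin{align}
F&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[U_t],\\
\cJ&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[d(A_t,\hat A_t)].
\end{align}

\section{Problem Formulations}\label{sec:form}
\subsection{Two Pareto Fronts}
For the blind receiver, define the front and the optimal Lagrangian cost at $\lambda>0$ by
\begin{align*}
\phi(\beta)&=\inf\{\cJ(\pi):F(\pi)\le\beta\},\qquad \beta\ge0,\\
\cL^\lambda&=\inf_\pi\{\cJ(\pi)+\lambda F(\pi)\}.
\end{align*}
The function $\phi$ is nonincreasing. It is convex, since a coin toss at time $0$ can select one of two policies and the limit superior is subadditive. Following~\cite{llp}, the value of communication and the minimum sufficient budget are
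\begin{align*}
\eta(\beta)&=\lim_{u\downarrow0}\frac{\phi(\beta)-\phi(\beta+u)}{u},\\
\bar\beta&=\inf\{\beta:\phi(\beta)=\phi(1)\}.
\end{align*}
Let $\phi_\circ$, $\cL_\circ^\lambda$, $\eta_\circ$, and $\bar\beta_\circ$ denote the same quantities with the infima taken over all joint designs. Then $\phi_\circ$ is also convex, and $\phi_\circ\le\phi$.

\begin{definition}
Fix $p_f$ and one of the two models. The \emph{price of ignoring silence} at budget factor $\alpha>0$, denoted $\gamma^*(\alpha)$, is the infimum of all $\gamma\ge1$ such that
\begin{equation}\label{eq:price}
\phi(\alpha\beta)\le\gamma\,\phi_\circ(\beta)\quad\text{for all sources and all }\beta\ge0.
\end{equation}
It is infinite if there is no such $\gamma$.
\end{definition}

\subsection{The Breakdown Point}
\begin{definition}
Let $\kappa$ and $\kappa'$ be the least constants such that, for all $x,a,a'\in\mathcal A$,
\begin{align}
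d(x,a)&\le d(x,a')+\kappa\,d(a,a'),\label{eq:k1}\\
d(a,a')&\le d(x,a')+\kappa'\,d(x,a).\label{eq:k2}
\end{align}
The \emph{breakdown point} of $d$ and the \emph{critical factor} are
\[
b=\frac1{1+\kappa},\qquad \alpha^*=\frac1b=1+\kappa.
\]
\end{definition}

Both constants are finite. Taking $x=a'$, in both orders of $a$ and $a'$, shows that both are at least $1$. For a metric, $\kappa=\kappa'=1$. Lemma~\ref{lem:break} will show that $b$ is the critical amount of contamination that can move the Bayes estimate away from a point mass.

Table~\ref{tab} lists three examples. In its second row, \eqref{eq:k1} is tight when $a$ is normal and $x=a'$ is the alarm. In its third row, $\kappa$ is the maximum of $(2x-a-a')/(a'-a)$, attained at $(x,a,a')=(n,1,2)$.

\begin{table}[t]
\caption{Critical Factors}\label{tab}
\centering
\begin{tabular}{lc}
\hline
Distortion & $\alpha^*$\\
\hline
Any metric (Hamming, absolute error) & $2$\\
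Two labels: missed alarm $r\ge1$, false alarm $1$ & $1+r$\\
Squared error on $\{1,\dots,n\}$ & $2n-2$\\
\hline
\end{tabular}
\end{table}

\section{Breakdown Analysis of the Pareto Front}\label{sec:main}
\subsection{Overview of the Main Results}
The first theorem compares the two fronts at all budgets.

\begin{theorem}\label{thm:upper}
Fix any source, labels, and distortion as in Section~\ref{sec:model}, any $p_f\in[0,1)$, and any $\alpha>\alpha^*$. Put
\begin{equation}\label{eq:gamma}
\gamma_\alpha=1+\frac{\kappa(1+\kappa')}{\alpha-\alpha^*}.
\end{equation}
For every joint design with objectives $(F_\circ,\cJ_\circ)$, some policy for the blind receiver has $F\le\alpha F_\circ$ and $\cJ\le\gamma_\alpha\cJ_\circ$. Consequently:
\begin{enumerate}
\item[i)] $\phi(\alpha\beta)\le\gamma_\alpha\phi_\circ(\beta)$ for all $\beta\ge0$.
\item[ii)] If $d$ is a metric, then $\gamma_\alpha=\alpha/(\alpha-2)$, and $\cL^\lambda\le3\cL^\lambda_\circ$ for all $\lambda>0$.
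\item[iii)] If $p_f=0$, then $\bar\beta\le\alpha^*\bar\beta_\circ$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p1}.\end{IEEEproof}

The second theorem shows that the threshold in~\eqref{eq:gamma} is exact and that the dependence on $\alpha$ has the right order.

\begin{theorem}\label{thm:lower}
Fix $p_f\in[0,1)$. Consider the Hamming model, or the labeled model with any fixed $d$.
\begin{enumerate}
\item[i)] If $\alpha\le\alpha^*$, then $\gamma^*(\alpha)=\infty$. If $\alpha>\alpha^*$, then
\begin{equation}
\frac{c_d}{\alpha-\alpha^*}\le\gamma^*(\alpha)-1\le\frac{\kappa(1+\kappa')}{\alpha-\alpha^*},
\end{equation}
where $c_d>0$ depends only on $d$. In the Hamming model, $\alpha^*=2$ and one may take $c_d=1/14$.
\item[ii)] In the Hamming model, the constant $3$ in Theorem~\ref{thm:upper}(ii) cannot be replaced by $2.13$.
\item[iii)] For $p_f=0$, the constant $\alpha^*$ in Theorem~\ref{thm:upper}(iii) cannot be lowered.
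\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p2}.\end{IEEEproof}

The third theorem concerns the slopes of the two fronts.

\begin{theorem}\label{thm:floor}
Let $p_f=0$.
\begin{enumerate}
\item[i)] For every source in either model, $\eta(\beta)\ge b\,d_{\min}$ on $[0,\bar\beta)$, and $\eta_\circ(\beta)\ge d_{\min}$ on $[0,\bar\beta_\circ)$.
\item[ii)] In the Hamming model, the infimum of $\eta(\beta)$ over all sources and all $\beta\in[0,\bar\beta)$ equals $1/2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p3}.\end{IEEEproof}

\begin{remark}
One may prefer to compare with the receiver that uses the exact posterior, including silence, while packets carry only $X_t$. Theorems~\ref{thm:upper} and~\ref{thm:lower} hold for this benchmark too. It is a special case of a joint design, and it is at least as good as the designs used to prove Theorem~\ref{thm:lower}, which send only $X_t$.
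\end{remark}

\subsection{Implications of the Main Results}
First, one receiver serves every budget. In~\cite{llp}, the sensor adapts to a new budget through a lookup table while the receiver stays fixed. For metric distortions, Theorem~\ref{thm:upper} shows that redesigning the receiver, the schedule, and the packet contents together can gain at most a factor of three in Lagrangian cost.

Second, matching a blind receiver to the goal can be harmful. Let $d$ have $\alpha^*>2$, as it does for unequal alarm costs, and fix $\alpha\in(2,\alpha^*]$. Let $\phi_{\rm MAP}$ be the front, under the cost $d$, of the blind receiver that outputs the most probable label. Theorem~\ref{thm:upper}, applied to Hamming distortion on the labels, gives
\[
\phi_{\rm MAP}(\alpha\beta)\le\frac{d_{\max}}{d_{\min}}\cdot\frac{\alpha}{\alpha-2}\,\phi_\circ(\beta).
\]
By Theorem~\ref{thm:lower}, no such bound holds for $\phi$. Hence no constant $C$ satisfies $\phi\le C\phi_{\rm MAP}$ for all labeled sources. At equal budgets, the receiver that minimizes the expected cost under its belief can be arbitrarily worse than one that ignores the costs.

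Third, the threshold $2$ extends to bounded history-dependent costs. Suppose that a correct state estimate costs nothing and that an error costs between two fixed positive constants, as with a truncated persistence penalty. Each front is then within constant factors of its Hamming counterpart. The price for the MAP receiver is therefore finite exactly when $\alpha>2$. We make no claim for the unbounded penalties considered in~\cite{llp}.

Finally, returns cannot diminish gradually to zero under Hamming distortion on a lossless channel. The value of communication is at least $1/2$ below $\bar\beta$ and is zero above it, however large the source is.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:p1}
We begin with two static lemmas. A \emph{Bayes estimate} of a random label $A$ is a minimizer of $\E[d(A,\cdot)]$.

Fix labels $x^*$ and $a^*\ne a^{**}$ for which~\eqref{eq:k1} is an equality at $(x,a,a')=(x^*,a^*,a^{**})$. Since $\kappa>0$, we have $x^*\ne a^*$.

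\begin{lemma}\label{lem:break}
If $\Pr(A=a)>1-b$, then $a$ is the only Bayes estimate. If $A\in\{a^*,x^*\}$ and $\Pr(A=a^*)<1-b$, then $a^*$ is not a Bayes estimate.
\end{lemma}
\begin{IEEEproof}
Let $P=\Pr(A=a)$ and $a'\ne a$. By~\eqref{eq:k1},
\[
\E[d(A,a')-d(A,a)]\ge\big(P-\kappa(1-P)\big)\,d(a,a').
\]
The right side has the sign of $P-(1-b)$. In the second case, equality holds with $(a,a')=(a^*,a^{**})$.
\end{IEEEproof}

\begin{lemma}\label{lem:robust}
Let $a'$ be a Bayes estimate of $A$, let $\alpha>\alpha^*$, and let $S$ be an event with $\Pr(S)\ge1-1/\alpha$. Then, for every label $a$,
\[
\E[d(A,a')\one_S]\le\gamma_\alpha\,\E[d(A,a)\one_S].
\]
\end{lemma}
\begin{IEEEproof}
Write $G=\E[d(A,a')\one_S]$ and $D=\E[d(A,a)\one_S]$. The optimality of $a'$ and~\eqref{eq:k1} give
\[
G-D\le\E\big[(d(A,a)-d(A,a'))\one_{S^c}\big]\le\frac{\kappa}{\alpha}\,d(a,a').
\]
Integrating~\eqref{eq:k2} over $S$ gives $(1-1/\alpha)\,d(a,a')\le G+\kappa'D$. Hence
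\[
(\alpha-1)(G-D)\le\kappa(G-D)+\kappa(1+\kappa')D,
\]
which rearranges to the claim.
\end{IEEEproof}

Fix a joint design, with decisions $U_t^\circ$ and estimates $\hat A^\circ_t$. The new sensor simulates this design and makes every attempt that the design makes. It therefore sees all the feedback that the simulation needs. It also sends additional packets, which the simulation ignores.

\begin{definition}
The \emph{heartbeat policy} operates in cycles, each starting at one of its own deliveries. If a cycle starts at time $r$, let
\begin{align*}
\tau&=\inf\{t>r:U^\circ_tH_t=1\},\\
m&=\inf\{t>r:\Pr(\tau\le t\mid\cF_r)\ge1/\alpha\},
\end{align*}
where $\inf\emptyset=\infty$. The policy uses $U_t=U^\circ_t$ for $r<t<m$ and $U_t=1$ for $t\ge m$. The cycle ends at the next delivery, at a time $\sigma\le\tau$.
\end{definition}

The conditional law of $\tau$ depends only on the history of the simulated sensor through time $r$. Thus the sensor knows $m$ at time $r$, and the policy is admissible.

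\begin{lemma}\label{lem:rate}
The heartbeat policy has $F\le\alpha F_\circ$.
\end{lemma}
\begin{IEEEproof}
Consider a cycle starting at $r$. If $m=\infty$, then $\sigma=\tau$. If $m<\infty$, then $\sigma=\tau<\infty$ on the event $\{\tau\le m\}$, whose conditional probability is at least $1/\alpha$. In both cases,
\begin{equation}\label{eq:cycle}
\Pr(\sigma<\infty\mid\cF_r)\le\alpha\Pr(\sigma=\tau<\infty\mid\cF_r).
\end{equation}
Let $N_T$ and $N^\circ_T$ count the deliveries of the heartbeat policy and of the design in slots $1,\dots,T$. Multiply~\eqref{eq:cycle} by the indicator that a cycle starts at $r$, take expectations, and sum over $0\le r<T$. Every delivery counted by $N_T$ ends one of these cycles, and at most one of them ends after $T$. Therefore
\[
\E[N_T]\le\alpha\big(\E[N_T^\circ]+1\big).
\]
For either sensor, the expected number of deliveries is $1-p_f$ times the expected number of attempts. Divide by $(1-p_f)T$ and let $T\to\infty$.
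\end{IEEEproof}

\begin{lemma}\label{lem:dist}
Under the heartbeat policy, for every $t\ge1$,
\[
\E[d(A_t,\hat A_t)]\le\gamma_\alpha\,\E[d(A_t,\hat A_t^\circ)].
\]
\end{lemma}
\begin{IEEEproof}
Fix $r<t$, and condition on $\cF_r$ on the event that a cycle starts at $r$. By the Markov property, $a'=g(X_r,t-r)$ is a Bayes estimate of $A_t$ under this conditional law. On $\{\sigma>t\}$, the blind receiver outputs $a'$. On the same event, the simulated receiver has received nothing after $r$, so it outputs an $\cF_r$-measurable label $a$.

Let $S=\{\tau>\min(t,m-1)\}$. By the choice of $m$, its conditional probability is at least $1-1/\alpha$. Lemma~\ref{lem:robust} gives
\begin{equation}\label{eq:onS}
\E[d(A_t,a')\one_S\mid\cF_r]\le\gamma_\alpha\E[d(A_t,a)\one_S\mid\cF_r].
\end{equation}
If $t<m$, then $\{\sigma>t\}=S$. If $t\ge m$, then
\[
\{\sigma>t\}=S\cap\{H_m=\dots=H_t=0\},
\]
and these channel variables are conditionally independent of $(A_t,\one_S)$. Replacing $S$ by $\{\sigma>t\}$ then multiplies both sides of~\eqref{eq:onS} by $p_f^{t-m+1}$. In both cases, \eqref{eq:onS} holds with $\{\sigma>t\}$ in place of $S$.

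Take expectations and sum over $r<t$. The events that a cycle starts at $r$ and has $\sigma>t$ partition the event of no delivery in slot $t$. In a slot with a delivery, the blind receiver has zero distortion. The lemma follows.
\end{IEEEproof}

Lemmas~\ref{lem:rate} and~\ref{lem:dist} prove the main assertion of Theorem~\ref{thm:upper}, and hence (i). Taking $\alpha=3$ gives (ii). If $p_f=0$, then $\phi(1)=\phi_\circ(1)=0$, and (i) gives $\phi(\alpha\beta)=0$ for all $\beta>\bar\beta_\circ$ and $\alpha>\alpha^*$. This proves (iii).

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:p2}
We construct a source that fails at most once per frame. A joint design needs to report only the failure. We then insert stretches of noise, called tests, which mislead the blind receiver unless it has had a recent packet. A test can be made to detect shorter gaps between packets, but it then also causes more distortion for the joint design. Balancing these two effects gives the bound.

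\subsubsection{The Source}
Fix $h>0$, an integer $M\ge1$, and a scale $Q>0$. A frame consists of a reset slot followed by rounds $1,\dots,M$. The state is the position in the frame together with a symbol. The symbol is \emph{nominal}, \emph{failed}, or one of $n$ \emph{noise} symbols. The source is \emph{healthy} unless the symbol is failed.
\begin{itemize}
\item In the reset slot, the symbol is nominal. Time $0$ is a reset slot.
\item Each round opens with a \emph{pause} of $2\lceil Q/d_{\min}\rceil$ slots. In its first slot, a healthy source fails with probability $1-e^{-h}$. Otherwise it is nominal throughout the pause. A failure lasts until the end of the frame.
\item The pause is followed by zero or more \emph{tests}, each with a level $\epsilon\in(0,b]$. In each slot of a test, a healthy source independently shows a uniformly chosen noise symbol with probability $\xi_\epsilon$, and is nominal otherwise.
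\end{itemize}
In the labeled model, nominal has label $a^*$, all other symbols have label $x^*$, and $\xi_\epsilon=(b-\epsilon)/(1-\epsilon)$. In the Hamming model, $\xi_\epsilon=(1-2\epsilon)/(1-\epsilon)$. We take $n>1/\epsilon$ for all levels used. On its reachable states, the chain is finite and irreducible.

Let $K\in\{0,\dots,M\}$ be the number of rounds survived in a frame, so that $\Pr(K\ge i)=e^{-ih}$ for $i\le M$. Suppose that the source is healthy in round $i$ and that the last delivery was in round $j\le i$. The receiver's belief in failure is then
\begin{equation}\label{eq:belief}
q=1-e^{-(i-j)h}.
\end{equation}
Because the reset is deterministic, this holds with $j=0$ if the last delivery preceded round $1$ of the current frame.

\begin{lemma}\label{lem:test}
There are numbers $D_\epsilon\ge0$ and $B_\epsilon>0$ with the following properties in a test slot of level $\epsilon$, given that the source is healthy.
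\begin{enumerate}
\item[i)] The estimate corresponding to nominal has expected distortion $D_\epsilon$, and no estimate has less.
\item[ii)] The estimate formed from a belief with $q>\epsilon$ has expected distortion at least $D_\epsilon+B_\epsilon$.
\item[iii)] $D_\epsilon/B_\epsilon=\nu(b/\epsilon-1)$, where $\nu=d(x^*,a^*)/(\kappa d_{\min})$ in the labeled model and $\nu=2$ in the Hamming model.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Labeled model.} Put $D_\epsilon=\xi_\epsilon d(x^*,a^*)$ and $B_\epsilon=\kappa\epsilon d_{\min}/(1-\epsilon)$. By~\eqref{eq:k1}, every $a\ne a^*$ satisfies
\begin{align*}
(1-\xi_\epsilon)d(a^*,a)+\xi_\epsilon d(x^*,a)
&\ge D_\epsilon+(1-\xi_\epsilon/b)\,d(a^*,a)\\
&\ge D_\epsilon+B_\epsilon,
\end{align*}
since $1-\xi_\epsilon/b=\kappa\epsilon/(1-\epsilon)$. If $q>\epsilon$, the belief gives $a^*$ mass $(1-q)(1-\xi_\epsilon)<1-b$. By Lemma~\ref{lem:break}, the estimate is not $a^*$.

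\emph{Hamming model.} Put $D_\epsilon=\xi_\epsilon$ and $B_\epsilon=1-\xi_\epsilon=\epsilon/(1-\epsilon)$. For a healthy source, nominal is the most probable symbol because $B_\epsilon>1/n$. If $q>\epsilon$, the belief gives mass less than $\epsilon$ to nominal and to each noise symbol. The estimate is then failed, with distortion $1=D_\epsilon+B_\epsilon$.

In both models, (iii) follows by division.
\end{IEEEproof}

It remains to place the tests. Choose integers $0\le k_m\le m$ for $m=0,\dots,M$. For each $m$ with $k_m>0$, choose $k_m$ disjoint \emph{$m$-blocks} in $\{1,\dots,m\}$, each consisting of $\ell_m=\lfloor m/k_m\rfloor$ consecutive rounds. Put
\[
\epsilon_m=\min\big\{b,\;1-e^{-(\ell_m-1/2)h}\big\},
\]
and put $\epsilon_m=b$ if $k_m=0$. For each $m$-block, with last round $i$, add to round $i$ a test of level $\epsilon_m$ and length
\begin{equation}\label{eq:length}
\big\lceil Q\Pr(K=m\mid K\ge i)/B_{\epsilon_m}\big\rceil.
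\end{equation}

Let $T_f$ be the frame length. Let $J_0$ be the sum of $\Pr(K\ge i)D_\epsilon$ over all test slots of a frame, where $i$ and $\epsilon$ are the round and the level of the slot. By~\eqref{eq:length} and Lemma~\ref{lem:test}(iii),
\begin{equation}\label{eq:J0}
\lim_{Q\to\infty}J_0/Q=\nu\,\E\big[k_K(b/\epsilon_K-1)\big].
\end{equation}

\subsubsection{The Two Receivers}
Consider the joint design that transmits after a failure, until a delivery occurs or the frame ends. Its receiver assumes nominal until a packet arrives in the current frame, and failed afterward. Each frame has at most one delivery, and on average at most $p_f/(1-p_f)$ slots of unreported failure. Thus
\begin{equation}\label{eq:bench}
(1-p_f)T_fF_\circ\le1,\qquad T_f\cJ_\circ\le J_0+c_0,
\end{equation}
where $c_0=d_{\max}p_f/(1-p_f)$.

\begin{lemma}\label{lem:frame}
Let $\Psi=e^{-h}\big(1-e^{-Mh}+\E[k_K]\big)$. Every policy for the blind receiver satisfies
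\begin{equation}\label{eq:frame}
T_f\cJ+(Q+d_{\max})(1-p_f)T_fF\ge J_0+Q\Psi.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Consider any one frame. Let $N$ be its number of deliveries, and let $C_{\rm p}$ and $C_{\rm t}$ be its total distortions in pauses and tests. A block is \emph{missed} if the source survives all its rounds and no delivery occurs in them. Let $N_{\rm miss}$ be the number of missed $K$-blocks.

\emph{Part (i): Tests.} In slot $t$, let $\tilde A_t=g(Z_{t-1},\Theta_{t-1}+1)$ be the estimate used if no packet arrives. It is $\cF_{t-1}$-measurable, and
\begin{equation}\label{eq:pre}
d(A_t,\hat A_t)\ge d(A_t,\tilde A_t)-d_{\max}U_tH_t.
\end{equation}
Let $t$ lie in the test of an $m$-block $I$ with last round $i$. Consider the event that $K\ge i$ and that no delivery occurs from the start of $I$ through slot $t-1$. This event belongs to $\cF_{t-1}$ and contains the event that $I$ is missed. On it, \eqref{eq:belief} gives $q\ge1-e^{-\ell_mh}>\epsilon_m$. The event $\{K\ge i\}$ also belongs to $\cF_{t-1}$, so Lemma~\ref{lem:test} yields
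\[
\E[d(A_t,\tilde A_t)]\ge\Pr(K\ge i)D_{\epsilon_m}+\Pr(I\text{ missed})B_{\epsilon_m}.
\]
Given $K\ge i$, later failures are independent of the history through round $i$. By~\eqref{eq:length}, the last term therefore sums over the test to at least $Q\Pr(K=m,\ I\text{ missed})$. Summing over all tests and using~\eqref{eq:pre}, we obtain
\begin{equation}\label{eq:tests}
\E[C_{\rm t}]\ge J_0+Q\,\E[N_{\rm miss}]-d_{\max}\E[N].
\end{equation}

\emph{Part (ii): Pauses.} Put $R=\E[N+N_{\rm miss}+C_{\rm p}/Q]$. Before a round begins, consider the estimates that the receiver will output during its pause if no packet arrives. Call the round \emph{good} if at least half of them are wrong for a failed source, and \emph{bad} otherwise. In a bad round, at least half are wrong for a nominal source.

Every $K$-block that is not missed contains a delivery made while the source is healthy. A failure in a good round causes either a further delivery or distortion at least $Q$ in that pause. Hence
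\begin{equation}\label{eq:good}
R\ge\E[k_K]+\Pr(\text{failure in a good round}).
\end{equation}
Every bad round that the source survives also contains either a delivery or distortion at least $Q$ in its pause. The expected number of such rounds is thus at most $R$. Whether a round is bad is decided before it begins, and the odds of failure to survival are $e^h-1$. Therefore
\begin{equation}\label{eq:bad}
\Pr(\text{failure in a bad round})\le(e^h-1)R.
\end{equation}
A failure occurs with probability $1-e^{-Mh}$, so~\eqref{eq:good} and~\eqref{eq:bad} give $R\ge\Psi$.

Together with~\eqref{eq:tests}, this shows that
\[
\E[C_{\rm p}+C_{\rm t}]+(Q+d_{\max})\E[N]\ge J_0+Q\Psi.
\]
Averaging over frames proves~\eqref{eq:frame}.
\end{IEEEproof}

\subsubsection{Choosing the Blocks}
Put $L=-\ln(1-b)$, and let $V$ be exponential with rate $L$. We will use the function
\[
\psi(x)=\frac1{1-e^{-x}}-\frac1x,\qquad x>0.
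\]
It tends to $1/2$ as $x\downarrow0$. It is increasing, because $\psi'(x)=x^{-2}-(2\sinh(x/2))^{-2}>0$.

\begin{lemma}\label{lem:int}
Let $\delta>0$ and $\mu=\delta\nu b/L$. Suppose that~\eqref{eq:price} holds with $\gamma=1+\delta$, or that $\alpha=1+\delta$ and $\cL^\lambda\le\alpha\cL_\circ^\lambda$ for all sources and all $\lambda>0$. Let $k:[0,\infty)\to\{0,1,\dots\}$ be nondecreasing, with $k(v)\le Cv$ for some constant $C>0$. Then
\begin{equation}\label{eq:int}
\alpha\ge1+\E\Big[k(V)\Big(1-\mu\big(k(V)/V-1\big)_+\Big)\Big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Apply the first hypothesis at $\beta=1/((1-p_f)T_f)$, or the second at $\lambda=(Q+d_{\max})(1-p_f)$. In both cases, \eqref{eq:bench} and~\eqref{eq:frame} give
\[
(1+\delta)(J_0+c_0)+\alpha(Q+d_{\max})\ge J_0+Q\Psi.
\]
Divide by $Q$, let $Q\to\infty$, and use~\eqref{eq:J0}:
\begin{equation}\label{eq:disc}
\alpha\ge\Psi-\delta\nu\,\E\big[k_K(b/\epsilon_K-1)\big].
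\end{equation}

Take $M=\lceil h^{-2}\rceil$ and $k_m=k(mh/L)$, which is at most $m$ for small $h$. Realize $K$ as $\min\{M,\lfloor LV/h\rfloor\}$, and let $h\downarrow0$. Then $k_K\to k(V)$ almost surely, and $k_K\le CV$. Whenever $k_m>0$,
\begin{equation}\label{eq:levels}
(\ell_m-\tfrac12)h\ge L/C-\tfrac32h,
\end{equation}
so the levels stay bounded away from zero. On $\{k(V)>0\}$, almost surely $\epsilon_K\to\min\{b,1-e^{-x}\}$, where $x=LV/k(V)$.

If $x\ge L$, the limit of $b/\epsilon_K-1$ is zero. If $x<L$, then $\psi(x)\le\psi(L)$ and $b=1-e^{-L}$ give
\[
\frac{b}{1-e^{-x}}-1\le b\Big(\frac1x-\frac1L\Big)=\frac bL\Big(\frac{k(V)}V-1\Big).
\]
Dominated convergence gives $\Psi\to1+\E[k(V)]$ and turns~\eqref{eq:disc} into~\eqref{eq:int}.
\end{IEEEproof}

We now make two choices of $k$. The first is effective near the threshold, and the second for large $\alpha$.

\begin{lemma}\label{lem:two}
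Under either hypothesis of Lemma~\ref{lem:int},
\begin{align}
\alpha&\ge\alpha^*+\frac{\kappa L}{2(1+\mu)},\label{eq:near}\\
\alpha&\ge\frac34+\frac1{2L}+\frac1{4\mu L}.\label{eq:far}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $w=1/(1+\mu)$ and $k(v)=\lfloor v+w\rfloor$, so that $k(v)\le v/(1-w)$. Suppose that $v=j-u$ for an integer $j\ge1$ and $0<u\le w$. Then $k(v)=\lfloor v\rfloor+1$, and
\[
\mu k(v)\Big(\frac{k(v)}{v}-1\Big)=\frac{\mu ju}{v}\le\frac{\mu u}{1-w}=\frac uw.
\]
The density of $V$ at such a point is at least $Le^{-Lj}$. At all other $v$, the integrand in~\eqref{eq:int} equals $\lfloor v\rfloor$. Since $\E\lfloor V\rfloor=\sum_{j\ge1}e^{-Lj}=\kappa$, we get
\[
\alpha\ge1+\kappa+\kappa L\int_0^w(1-u/w)\,du,
\]
which is~\eqref{eq:near}.

Next let $C=1+1/(2\mu)$ and $k(v)=\lfloor Cv\rfloor$. The integrand in~\eqref{eq:int} is at least $k(v)/2$. Since $\psi\ge1/2$,
\[
\E[k(V)]=\frac1{e^{L/C}-1}\ge\frac CL-\frac12.
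\]
This gives~\eqref{eq:far}.
\end{IEEEproof}

We can now prove the three parts of Theorem~\ref{thm:lower}.

\emph{Part (i).} The upper bound is Theorem~\ref{thm:upper}. Suppose that $\gamma^*(\alpha)$ is finite, and take any $\delta>\gamma^*(\alpha)-1$. By~\eqref{eq:near}, $s:=\alpha-\alpha^*$ is positive. Lemma~\ref{lem:two} also gives
\[
s\mu\ge\max\Big\{\frac{\kappa L}2-s,\ \frac{s}{4L(s+\alpha^*)}\Big\}.
\]
The first term is at least $\kappa L/4$ for $s\le\kappa L/4$, and the second is positive and increasing in $s$. Thus $s\mu$, and hence $s\delta$, is bounded below by a positive constant depending only on $d$.

In the Hamming model, $L=\ln2$ and $\mu=\delta/L$. Inequalities~\eqref{eq:near} and~\eqref{eq:far} then imply
\[
s\delta\ge\max\Big\{\frac{L^2}2-Ls,\ \frac{s}{4(s+0.53)}\Big\}.
\]
The first term exceeds $0.08$ for $s\le0.23$, and the second exceeds $0.075$ for $s\ge0.23$. Both numbers exceed $1/14$.

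\emph{Part (ii).} If $2.13$ were a valid constant, then~\eqref{eq:near} with $\alpha=2.13$ and $\delta=1.13$ would give $0.13\ge L^2/(2(L+1.13))$. The right side exceeds $0.131$, a contradiction.

\emph{Part (iii).} Let $p_f=0$ and $k(v)=\lfloor Cv\rfloor$ with $0<C<1$. Choose $M$ and $k_m$ as in the proof of Lemma~\ref{lem:int}. By~\eqref{eq:levels}, all levels equal $b$ when $h$ is small, so $J_0=0$. Then~\eqref{eq:bench} and~\eqref{eq:frame} give
\[
T_f\bar\beta_\circ\le1,\qquad T_f\bar\beta\ge\frac{Q\Psi}{Q+d_{\max}}.
\]
Let $Q\to\infty$, then $h\downarrow0$, and then $C\uparrow1$. The last bound tends to $1+\E\lfloor V\rfloor=\alpha^*$. This completes the proof of Theorem~\ref{thm:lower}.

\subsection{Proof of Theorem~\ref{thm:floor}}\label{sec:p3}
Throughout this subsection, $p_f=0$. We first bound the number of packets needed to remove all errors of a given policy.

\begin{lemma}\label{lem:repair}
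Every joint design satisfies $\bar\beta_\circ\le F_\circ+\cJ_\circ/d_{\min}$. Every policy $\pi$ for the blind receiver satisfies
\[
\bar\beta\le F(\pi)+\frac{\cJ(\pi)}{b\,d_{\min}}.
\]
\end{lemma}
\begin{IEEEproof}
Given a joint design, transmit whenever it transmits or its receiver would err. Let each packet contain the current label, a flag saying whether the design transmitted, and the design's message if it did. The new receiver simulates the old one and corrects its output. This design has no errors, which proves the first claim.

For the second claim, simulate $\pi$ with its blind receiver. Call a slot \emph{marked} if $\pi$ transmits or errs in it. Let $\pi'$ transmit in every marked slot. Let it also send an \emph{extra} packet in every unmarked slot in which its own blind receiver would err. Then $\pi'$ has no errors.

Let $r$ be $0$ or a transmission time of $\pi'$. For $t>r$, let $a_t$ and $a'_t$ be the estimates that the receivers of $\pi$ and $\pi'$ would output with no packet after $r$. Let $m$ be the first $t>r$ with $a_t\ne a_t'$. All of these are $\cF_r$-measurable.

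Until the next marked slot, $A_t=a_t$. Hence the next packet of $\pi'$ can be extra only if $m<\infty$ and $A_m=a_m$. Given $\cF_r$, the label $a'_m\ne a_m$ is a Bayes estimate of $A_m$. By Lemma~\ref{lem:break}, the next packet is extra with conditional probability at most $1-b$. If $r=0$ or $\pi$ transmits at $r$, the two receivers agree, so $m=\infty$ and this probability is zero.

Let $e_T$ and $x_T$ be the expected numbers of errors of $\pi$ and of extra packets in slots $1,\dots,T$. Summing over $r<T$ gives
\[
x_T\le(1-b)(e_T+x_T).
\]
So $\pi'$ adds $e_T+x_T\le e_T/b$ packets in expectation. Each error of $\pi$ costs at least $d_{\min}$, and the claim follows.
\end{IEEEproof}

For $\beta<\bar\beta$, the lemma gives $\phi(\beta)\ge b\,d_{\min}(\bar\beta-\beta)$. Since $\phi$ is convex and vanishes above $\bar\beta$,
\[
\eta(\beta)\ge\frac{\phi(\beta)}{\bar\beta-\beta}\ge b\,d_{\min}.
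\]
The same argument applies to $\phi_\circ$ with the constant $d_{\min}$. This proves (i). For (ii), we construct a source on which accepting one error saves almost two packets.

\begin{lemma}\label{lem:half}
In the Hamming model, for every $c>1/2$ there are a source and a budget $\beta<\bar\beta$ with $\eta(\beta)<c$.
\end{lemma}
\begin{IEEEproof}
Fix integers $\ell\ge1$ and $M\ge3$, and put $h=(\ln2)/(\ell-\frac12)$. A frame has slots $0,\dots,M$. Every state includes its slot number, and slot $0$ has a single reset state, in which the source starts.

In slot $1$, the source picks a \emph{route} uniformly at random. For each $j\in\{2,\dots,M\}$, there are $2^j$ routes with entry time $j$. Such a route passes through its own private states in slots $1,\dots,j-1$ and enters the common nominal state in slot $j$. From then on, the source fails with probability $1-e^{-h}$ in each slot and otherwise stays nominal. A failure lasts until the end of the frame.

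Measure probability in units of one route. In slot $t\ge2$, nominal has mass at least $2^t$, failed has mass at most $\sum_{j=2}^{t-1}2^j<2^t$, and each private state has mass $1$. A receiver with no packet since slot $0$ therefore outputs nominal in slots $2,\dots,M$. In slot $1$, it mispredicts some route $\rho$ with entry time $2$.

The reset makes the beliefs within a frame independent of earlier deliveries. Thus, under any policy, the expected packet and error counts of each frame lie in the convex hull of those of the finitely many deterministic single-frame policies. Every point of this hull is achievable. It follows that $\phi$ has finitely many linear pieces, and that $\bar\beta$ is attained by repeating an error-free single-frame policy.

Consider this policy, conditioned on route $\rho$. It must transmit in slot $1$. Let $N$ be its number of later packets in the frame, and let $K$ be the number of nominal slots after slot $2$. Since $e^{-\ell h}<1/2$, any $\ell$ consecutive nominal slots after slot $2$ must contain a packet. Otherwise the receiver would output failed in the last of them. This accounts for $\lfloor K/\ell\rfloor$ packets.

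A failure requires one more packet, unless the receiver was about to output failed in that slot. In such a slot, survival requires a packet. As in~\eqref{eq:bad}, the probability of failing in such a slot is at most $(e^h-1)\E[N]$. Therefore
\[
e^h\,\E[N]\ge1-e^{-(M-2)h}+\E\lfloor K/\ell\rfloor.
\]
As $M\to\infty$, the right side tends to $1+1/(e^{\ell h}-1)$. As $\ell\to\infty$, this tends to $2$, while $e^h\to1$. We may thus choose $\ell$ and $M$ so that $\E[N]>1/c$.

Now change the policy on route $\rho$ only. Stay silent in slot $1$, and transmit only when a failure occurs. The receiver errs in slot $1$ and nowhere else. On this route, the expected number of packets falls from $1+\E[N]$ to at most $1$. The new policy therefore saves more than $1/c$ packets per error. By convexity, the linear piece of $\phi$ that ends at $\bar\beta$ has absolute slope less than $c$.
\end{IEEEproof}

Lemma~\ref{lem:half} and part (i) prove Theorem~\ref{thm:floor}(ii).

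\section{Concluding Remarks}\label{sec:end}
For finite Markov sources and per-slot distortions that vanish exactly on correct estimates, we compared the Pareto front of a silence-blind receiver with the jointly optimal front. A source-independent comparison exists exactly when the budget is multiplied by more than the reciprocal of the breakdown point. The threshold, and the order of the excess distortion above it, do not depend on the drop probability. On a lossless channel, the breakdown point also gives a floor on the value of communication, which is sharp for Hamming distortion.

Some constants remain undetermined. In the Hamming model, $(\alpha-2)(\gamma^*(\alpha)-1)$ lies between $1/14$ and $2$, and the worst Lagrangian ratio lies between $2.13$ and $3$. Our extremal sources are periodic and have many states, so smaller prices may hold for restricted classes such as reversible chains. Unbounded persistence penalties are not covered by our analysis.

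\end{document}
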